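\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newcommand{\vt}{\vartheta}
\newcommand{\vb}{\bar\vartheta}
\newcommand{\uc}{u_{\rm crit}}
\newcommand{\Rz}{\mathbb{R}[[z]]}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Quitting formulas by polynomial division]{Trusting alone: The quitting formulas for unit cost or unit reward by polynomial division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the model of Meylahn, den Boer and Mandjes, in which a myopic Bayesian agent repeatedly decides whether to trust an institution. The cost of abused trust and the reward for honoured trust are positive integers. When one of the two equals $1$, these authors determine the probability that the agent quits and the expected quitting time given that this happens.

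\noindent
We prove all four formulas, under the original assumptions and with one misprinted constant corrected, from a single short lemma. The lemma turns a suitable divisor of an explicit polynomial into a recurrence for the generating functions of the quitting time. Each of the two cases then amounts to one division. The only probabilistic step is conditioning on the first round. The proof of the four formulas uses no Wiener--Hopf theory, strong Markov property, time reversal or complex analysis.

\medskip
\noindent
{\sc Keywords.} trust, learning, random walk, first passage, formal power series
\end{abstract}

\maketitle

\section{Introduction}

An agent who learns about an institution only by trusting it may give up after a run of bad luck, even if the institution deserves their trust. Meylahn, den Boer and Mandjes~\cite{MBM} ask how likely this is and how long it takes. In their model the agent quits when a random walk with steps $+c$ and $-r$ reaches a barrier, where $c$ is the cost of abused trust and $r$ the reward for honoured trust.

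Their main analytic result consists of four formulas, \cite[Lemmas 3--6]{MBM}. These give the quitting probability and the conditional expected quitting time, first for $c=1$ and then for $r=1$, when placing trust has nonnegative expected utility (positive, for the last formula). The two cases are treated there by unrelated methods. We show that one elementary argument handles both.

\subsection{Related literature}
The formulas are special cases of classical results on first passage, so our concern is with the way they are proved. We discuss two streams of literature, and summarise the main routes in Table~\ref{tab:lit}.

\subsubsection{Ruin theory and skip-free walks}
For $r=1$ the quitting time is a ruin time in the compound binomial model, studied by Gerber~\cite{Gerber}, Shiu~\cite{Shiu} and Cheng \textit{et al.}~\cite{CGS}. Brown \textit{et al.}~\cite{BPR} give simplified derivations for skip-free walks, and Avram and Vidmar~\cite[\S\S2--5]{AV} treat passage in both directions through scale functions. Another route cuts the path at its successive records and finds the law of a record by time reversal; see Feller~\cite[Ch.~XII]{Feller} and the recent account of Denisov and Wachtel~\cite{DW}.

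\subsubsection{The kernel method}
Here one derives a functional equation with unknown boundary terms, and determines these by substituting the small roots of a polynomial called the kernel. Janssen and van Leeuwaarden~\cite[\S2.1]{JvL} give a concise version, and Banderier and Flajolet~\cite{BF} develop the method for lattice paths. Katriel~\cite{Katriel} obtains ruin probabilities for integer steps bounded on one side, extending Skala's formula~\cite{Skala} for two step sizes. Gessel~\cite{Gessel} factorises the kernel as a formal series and interprets the factors by decomposing paths.

\begin{table}[htb]
\centering\small
\begin{tabular}{p{3.7cm}|p{4.6cm}p{5.8cm}}
Route & Case $c=1$ & Case $r=1$\\
\hline
Meylahn \textit{et al.}~\cite{MBM} & strong Markov property & Wiener--Hopf factorisation, and a separate kernel argument\\
Scale functions~\cite{AV} & strong Markov property & two scale functions, transforms\\
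Records~\cite{Feller} & strong Markov property & the same, and time reversal\\
Kernel~\cite{JvL,Katriel} & complex roots, analyticity & complex roots, analyticity\\
This paper & Lemma~\ref{lem:div}, one division & Lemma~\ref{lem:div}, one division\\
\hline
\end{tabular}
\medskip
\caption{Main tools in selected routes to the quitting formulas.}\label{tab:lit}
\end{table}

\subsubsection{Relevance and perspective}
We owe several ideas to this work. The divisor in our lemma is, up to normalisation, the classical ascending Wiener--Hopf factor, and the resulting recurrence is the renewal equation for records. Factorising over formal power series is Gessel's idea~\cite{Gessel}, and is the closest precedent for our approach. That a first-step equation determines its solution coefficient by coefficient is standard in lattice path enumeration (cf.~\cite{BK}). Van der Hofstad and Keane~\cite{HK} likewise prove the hitting time theorem by induction on time. No result from these works is used in our proofs.

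\subsection{Contribution}
We bypass both the decomposition of paths and the determination of boundary terms. If a polynomial divides the kernel, then the recurrence it defines implies the first-step equation. That equation has only one solution, so the recurrence must describe the quitting time. This is Lemma~\ref{lem:div}, and its proof contains no estimate and no limit.

For $c=1$ we apply it to a linear factor of the kernel. For $r=1$ we apply it to the kernel divided by a linear factor. The root needed in the second case is the generating function found in the first, so only one real equation has to be examined. For $r=1$ we also obtain a finite recurrence for the expected time, which replaces the repeated differentiation in \cite[Lemma 6]{MBM}.

\subsection{Organisation of paper}
We recall the model in \S\ref{sec:model}, state the results in \S\ref{sec:alone}, and compare our proof with earlier ones in \S\ref{sec:disc}. Appendix~\ref{AX:proofs} contains the complete proofs. Appendix~\ref{AX:general}, which is not needed for the four formulas, applies the same lemma to arbitrary $c$ and $r$.

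\section{Model for a single agent}\label{sec:model}
We use the model of~\cite[\S\S2--3]{MBM}. In each round the institution honours trust with probability $\vt\in(0,1)$ and abuses it with probability $\vb:=1-\vt$, independently of other rounds. The agent gains $r\in\mathbb{N}$ in the first event and loses $c\in\mathbb{N}$ in the second. Their prior for $\vt$ is a Beta distribution with parameters $\alpha,\beta\in\mathbb{N}$.

Let $S_t$ and $F_t$ count the honouring and abusing responses among the first $t$. As long as the agent takes part, their posterior mean is $\hat\vt_t=(\alpha+S_t)/(\alpha+\beta+t)$. They quit for good at the first $t\ge0$ with $r\hat\vt_t-c(1-\hat\vt_t)<0$.

\subsection{Quantities of interest}
With $\tau$ denoting this time, we seek the quitting probability $\mathbb{P}(\tau<\infty)$ and the conditional mean $\mathbb{E}[\tau\mid\tau<\infty]$.

\section{Trusting alone}\label{sec:alone}

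\subsection{Model re-interpretation}
Put $Z_t:=cF_t-rS_t$ and $\uc:=r\alpha-c\beta+1$. The quitting condition is equivalent to $Z_t\ge\uc$. Hence $\tau=\tau(\uc)$, where
\[
\tau(u):=\inf\{t\ge0: Z_t\ge u\},\qquad u\in\mathbb{Z}.
\]
Define
\[
\varphi(z,u):=\sum_{t\ge0}\mathbb{P}(\tau(u)=t)\,z^t,\qquad \Phi(x,z):=\sum_{u\ge1}\varphi(z,u)\,x^u .
\]
The first series converges absolutely for $|z|\le1$, and the second for $|z|\le 1$ and $|x|<1$. Primes denote derivatives in $z$, taken from below at $z=1$. By monotone convergence,
\begin{equation}\label{eq:pq}
\pi(u):=\mathbb{P}(\tau(u)<\infty)=\varphi(1,u),\qquad
q(u):=\mathbb{E}[\tau(u)\mid\tau(u)<\infty]=\frac{\varphi'(1,u)}{\varphi(1,u)} .
\end{equation}
Here $\pi(u)>0$, since a long enough run of abuses has positive probability. The quantities of interest are $\pi(\uc)$ and $q(\uc)$.

Conditioning on the first round gives
\begin{equation}\label{eq:step}
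\varphi(z,u)=\begin{cases}
1 & \text{if } u\le0,\\
z\vt\,\varphi(z,u+r)+z\vb\,\varphi(z,u-c) & \text{if } u\ge1 .
\end{cases}
\end{equation}
To this equation we attach the \emph{kernel}
\[
K(x):=x^r-z\vt-z\vb\,x^{c+r}.
\]
We view $K$ as a polynomial in $x$ over the ring $\Rz$ of formal power series in $z$. Recall that an element of this ring is invertible when its constant term is nonzero.

\subsection{Results}
All our results come from the following lemma, which holds for any $c,r\in\mathbb{N}$ and $\vt\in(0,1)$.

\begin{lemma}[Divisors of the kernel]\label{lem:div}
Let $A(x)=a_0+a_1x+\dots+a_cx^c$ be a polynomial of degree $c$ over $\Rz$ that divides $K(x)$, with $a_0$ invertible. Then
\begin{equation}\label{eq:rec}
\sum_{j=0}^c a_j\,\varphi(z,u-j)=0,\qquad \forall u\in\mathbb{N},
\end{equation}
and consequently
\begin{equation}\label{eq:gf}
A(x)\,\Phi(x,z)=x\,\frac{A(x)-A(1)}{1-x}.
\end{equation}
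\end{lemma}

\subsubsection{Case $c=1$, and $r\in\mathbb{N}$}
Here the divisor is linear, and the next theorem gives \cite[Lemmas 3 and 4]{MBM}.

\begin{theorem}[Quitting probability and expected time when $c=1$]\label{thm:c1}
Let $c=1$, $r\in\mathbb{N}$ and $\vt\in(0,1)$. Write $y(z):=\varphi(z,1)$, and let $\varrho$ be the smallest solution in $[0,1]$ of $\varrho=\vb+\vt\varrho^{r+1}$.
\begin{enumerate}
\item[(a)] If $\vt>1/(r+1)$, then $\varrho$ is the unique solution in $[0,1)$; otherwise $\varrho=1$. For all $u\in\mathbb{N}_0$,
\[
\varphi(z,u)=y(z)^u\qquad\text{and}\qquad \pi(u)=\varrho^u .
\]
\item[(b)] For $|z|<1$, and also for $z=\pm1$ if $\varrho<1$, the number $y(z)$ is the unique solution in $(-1,1)$ of
\begin{equation}\label{eq:y}
y=z\,(\vb+\vt\,y^{r+1}).
\end{equation}
\item[(c)] For all $u\in\mathbb{N}$,
\[
q(u)=u\,\frac{y'(1)}{\varrho}=\frac{u\varrho}{(r+1)\vb-r\varrho}.
\]
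The denominator is positive unless $\vt=1/(r+1)$, in which case it vanishes and $q(u)=\infty$.
\end{enumerate}
\end{theorem}

\subsubsection{Case $r=1$, and $c\in\mathbb{N}$}
Now the quotient is linear, and we obtain \cite[Lemmas 5 and 6]{MBM}. Write $\mu:=(c+1)\vt-c$ for the expected utility of placing trust.

\begin{theorem}[Quitting probability and expected time when $r=1$]\label{thm:r1}
Let $r=1$, $c\in\mathbb{N}$ and $\vt\in(0,1)$. For $|z|<1$ the equation $w=z(\vt+\vb w^{c+1})$ has a unique solution $w=w(z)$ in $(-1,1)$, and the following hold.
\begin{enumerate}
\item[(a)] If $\vt\ge c/(c+1)$, then $\pi(u)=\xi^{(u)}(0)/u!$ for all $u\in\mathbb{N}_0$, where, for $|x|<1$,
\begin{equation}\label{eq:xi}
\xi(x)=\frac{[\vb(c+1)-1]x^2+[2-\vb(c+1)]x-\vb x^{c+1}-\vt}{\vb x^{c+2}-\vb x^{c+1}-x^2+(1+\vt)x-\vt}.
\end{equation}
\item[(b)] For $|x|<1$ and $0<|z|<1$, up to removable singularities,
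\begin{equation}\label{eq:Phi}
\Phi(x,z)=\frac{\vb z\,\dfrac{x-x^{c+1}}{1-x}-\vt z\,\bar\varphi(z)}{1-\vt z/x-\vb z\,x^c},
\qquad
\bar\varphi(z):=\frac{\vb zw+\vt z-w}{\vt z\,(1-w)} .
\end{equation}
Thus $q(u)=\varphi'(1,u)/\varphi(1,u)$ for $u\in\mathbb{N}$, where $\varphi(z,u)$ is the $u$-th Taylor coefficient of \eqref{eq:Phi} at $x=0$, extended to $z=1$ by continuity.
\item[(c)] If $\vt>c/(c+1)$, then $q(u)=m(u)/\pi(u)<\infty$, where $\pi(u)=1$ and $m(u)=0$ for $u\le0$, and for $u\in\mathbb{N}$
\[
\pi(u)=\frac{\vb}{\vt}\sum_{j=1}^c\pi(u-j),\qquad
m(u)=\frac{\vb}{\vt}\sum_{j=1}^c\Big(m(u-j)+\frac{c+1-j}{\mu}\,\pi(u-j)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Differences from the printed statements]
Our statements depart from the arXiv text of~\cite{MBM} at three points.
\begin{enumerate}
\item[(i)] Lemmas 3 and 4 there allow $\vt=1/(r+1)$. At that value there is no root in $[0,1)$, and one must take $\varrho=1$.
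\item[(ii)] Lemma 4 there names no range for its unique solution. We supply the range $(-1,1)$.
\item[(iii)] Lemma 6 there omits the factor $\vt z$ in the denominator of $\bar\varphi$. The factor is needed. Without it, the case $c=r=u=1$ would give $q(1)=1+1/(2\vt-1)$, whereas Lemma 4 there correctly gives $1/(2\vt-1)$.
\end{enumerate}
\end{remark}

\begin{example}[An exact evaluation]
Take $c=2$, $r=1$, $\alpha=5$, $\beta=2$ and $\vt=0.84$. Then $\uc=2$, $\vb/\vt=4/21$ and $\mu=13/25$. Two steps of Theorem~\ref{thm:r1}(c) give $\pi(2)=116/441\approx0.263$ and $q(2)=1225/377\approx3.249$. The simulated values tabulated in~\cite{MBM} are $0.27$ and $3.174$.\hfill$\clubsuit$
\end{example}

\section{Discussion}\label{sec:disc}

\subsection{General conclusions}
The two cases are solvable for the same reason: the kernel splits into factors of degrees $c$ and $r$, and one of them is linear. Once the splitting is written down, Lemma~\ref{lem:div} gives the whole law of the quitting time. The probability and the mean are its generating function's value and logarithmic derivative at $z=1$.

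\subsection{Reflection and context}
The shortest alternative we know has two parts. It settles $c=1$ by the strong Markov property. For $r=1$ it derives a functional equation and eliminates an unknown boundary term. That second part, taken alone and written economically, is about as long as our treatment of $r=1$. Our saving is that one verification replaces both parts, and it delivers the finite recurrence directly.

The kernel method can also treat both cases at once, but for $c=1$ it then requires all $r$ small roots, which are complex in general. We use a single real root. Our claim of simplicity rests on these comparisons with the proofs known to us; the formulas themselves are not new.

\subsection{Future work}
The proof of Lemma~\ref{lem:div} needs only independent, identically distributed, bounded integer steps. It may therefore be of use for the two-agent model with observable rewards in~\cite{MBM}. It does not address their model with observable actions.

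\setcounter{section}{0}
\renewcommand\thesection{\Alph{section}}

\section{Appendix: Proofs of results}\label{AX:proofs}
We calculate in $\Rz$. A polynomial identity between series that converge absolutely on $[-1,1]$ may afterwards be evaluated at any $z\in[-1,1]$.

\subsection{Proof of Lemma~\ref{lem:div} (Divisors of the kernel)}
\begin{proof}
Write $K=BA$, so that $\deg B=r$, and let $L$ be the shift $(Lg)(u):=g(u-1)$. As $a_0$ is invertible, we can define $g:\mathbb{Z}\to\Rz$ recursively by
\[
g(u)=1\quad(u\le0),\qquad (A(L)g)(u)=0\quad(u\ge1).
\]
Then $K(L)g=B(L)A(L)g$ vanishes at every integer above $r$. At $u+r$, with $u\ge1$, this reads
\[
g(u)-z\vt\,g(u+r)-z\vb\,g(u-c)=0,
\]
so $g$ solves \eqref{eq:step}. But \eqref{eq:step} has only one solution: it fixes all coefficients of $z^0$, and expresses those of $z^{t+1}$ through those of $z^t$. Hence $g=\varphi(z,\cdot)$, which is \eqref{eq:rec}.

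It follows that $A(L)(1-g)$ equals $A(1)$ for $u\ge1$ and $0$ for $u\le0$. Summing against $x^u$ gives $A(x)\big(\frac{x}{1-x}-\Phi\big)=A(1)\frac{x}{1-x}$, which is \eqref{eq:gf}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:c1} (Case $c=1$)}
\begin{proof}
Equation \eqref{eq:y} determines, coefficient by coefficient, a formal series $y=\vb z+\cdots$. For this series,
\[
K(x)=(1-yx)\Big(x^r-z\vt\sum_{k=0}^r y^kx^k\Big).
\]
Lemma~\ref{lem:div} with $A=1-yx$ gives $\varphi(z,u)=y\,\varphi(z,u-1)$, so $\varphi(z,u)=y^u$. In particular $y=\varphi(z,1)$, and \eqref{eq:y} holds for every $z\in[-1,1]$. The remaining claims concern this one real equation. Put $G(s):=\vb+\vt s^{r+1}$, and note that
\begin{equation}\label{eq:G}
G(s)-s=(1-s)\Big(1-\vt\sum_{k=0}^r s^k\Big).
\end{equation}

(a) On $[0,1]$ the last factor decreases strictly from $\vb$ to $1-(r+1)\vt$, which gives the description of $\varrho$. The function $y$ is continuous, and $y(0)=0<\varrho$. It cannot equal $\varrho$ at a point $z\in[0,1)$, because \eqref{eq:y} would give $\varrho=z\varrho$. So $y(1)$ is a fixed point of $G$ in $[0,\varrho]$. Hence $y(1)=\varrho$ and $\pi(u)=\varrho^u$.

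(b) We have $|y(z)|\le|z|\varrho<1$ for the stated $z$. Suppose $s\ne\tilde s$ both solve \eqref{eq:y} in $(-1,1)$. Then $|s|\le G(|s|)$, so $\vt\sum_{k=0}^r|s|^k\le1$ by \eqref{eq:G}. Subtracting the two equations and dividing by $s-\tilde s$ gives the contradiction
\[
1=z\vt\sum_{k=0}^r s^k\tilde s^{\,r-k}<\vt\sum_{k=0}^r|s|^k\le1 .
\]

(c) For $z\in(0,1)$, differentiate \eqref{eq:y}, multiply by $y$, and use $z\vt y^{r+1}=y-z\vb$ to get
\[
\big((r+1)z\vb-ry\big)\,y'=y^2/z .
\]
Letting $z\uparrow1$ gives $y'(1)=\varrho^2/D$, read as $\infty$ if $D=0$, where
\[
D:=(r+1)\vb-r\varrho=\varrho\,\big(1-(r+1)\vt\varrho^r\big).
\]
If $\varrho<1$, then $(r+1)\vt\varrho^r<\vt\sum_{k=0}^r\varrho^k=1$, so $D>0$. If $\varrho=1$, then $D=1-(r+1)\vt$. Finally, \eqref{eq:pq} and $\varphi(z,u)=y^u$ give $q(u)=u\,y'(1)/\varrho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:r1} (Case $r=1$)}
\begin{proof}
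Let $w$ be the series $y$ of Theorem~\ref{thm:c1} with $(\vt,r)$ replaced by $(\vb,c)$. That theorem shows that $w(z)$ is the unique root in the statement, that $w(1)=1$ if $\mu\ge0$, and that $w'(1)=1/\mu$ if $\mu>0$. Since $K(w)=0$,
\[
K(x)=(x-w)A(x),\qquad A(x):=1-z\vb\sum_{j=0}^c w^{c-j}x^j .
\]
Here $a_0=1-z\vb w^c$ is invertible, so Lemma~\ref{lem:div} applies. The three claims are now read off from \eqref{eq:rec} and \eqref{eq:gf}.

(a) Put $z=1$. Then $w=1$ and $A(1)=\mu$. For $|x|<1$ we have $A(x)\neq0$, because $|1-A(x)|<(c+1)\vb\le1$. So \eqref{eq:gf} gives
\[
\sum_{u\ge0}\pi(u)x^u=1+\Phi(x,1)=\frac1{1-x}+\frac{\mu x}{x-\vt-\vb x^{c+1}} .
\]
Over a common denominator this is \eqref{eq:xi}.

(b) Since $K(1)=(1-w)A(1)$,
\[
(x-w)\big(A(x)-A(1)\big)=K(x)-K(1)+(1-x)A(1)=(1-x)\,z\vb\sum_{k=1}^c(x^k-w^k).
\]
Multiplying \eqref{eq:gf} by $x-w$ therefore gives
\[
K(x)\,\Phi(x,z)=x\,z\vb\sum_{k=1}^c(x^k-w^k).
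\]
This is \eqref{eq:Phi}, because $z\vb(w-w^{c+1})=\vb zw+\vt z-w$. The formula for $q(u)$ is \eqref{eq:pq}.

(c) Multiply \eqref{eq:rec} by $w$, use $wa_0=z\vt$, and cancel $z$:
\[
\varphi(z,u)=\frac{\vb}{\vt}\sum_{j=1}^c w^{c+1-j}\,\varphi(z,u-j),\qquad u\in\mathbb{N}.
\]
Its value and its derivative at $z=1$ are the two stated recurrences, with $m(u)=\varphi'(1,u)$. Finiteness follows by induction on $u$.
\end{proof}

\section{Appendix: Single agent case $r,c\in\mathbb{N}$}\label{AX:general}
For general $c$ and $r$, an approximation scheme is proposed in~\cite[Appendix B]{MBM}. Exact expressions in terms of complex roots are known~\cite{JvL,Katriel,Skala}, and Lemma~\ref{lem:div} recovers the following one. The values $\pi(u)$ and $q(u)$ are obtained from it by letting $z\uparrow1$ in $\varphi(z,u)$ and $\varphi'(z,u)$.

\begin{lemma}[General cost and reward]
Let $c,r\in\mathbb{N}$ and $\vt,z\in(0,1)$. The equation $y^c=z(\vb+\vt y^{c+r})$ has exactly $c$ roots $y_1,\dots,y_c$ in the open unit disc, counted with multiplicity, and
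\[
\Phi(x,z)=\frac{x}{1-x}\Big(1-\prod_{i=1}^c\frac{1-y_i}{1-y_ix}\Big),\qquad |x|<1 .
\]
\end{lemma}

\begin{proof}
On $|y|=1$ we have $|z(\vb+\vt y^{c+r})|<|y^c|$, so the root count follows from Rouch\'e's theorem.

Treat $z$ as formal for the moment. In the spirit of~\cite{Gessel}, we seek Laurent polynomials $a$ and $b$ in $x$ over $z\Rz$, with exponents in $\{0,\dots,c\}$ and $\{-r,\dots,-1\}$ respectively, such that
\[
a+b=z(\vt x^{-r}+\vb x^c)+ab .
\]
The coefficient of $z^t$ on the right involves only lower-order coefficients of $a$ and $b$, and has exponents in $\{-r,\dots,c\}$. So $a$ and $b$ are determined recursively, and all their coefficients are nonnegative. Moreover $K=(1-a)\,x^r(1-b)$.

Dividing $1-a$ by its constant term in $x$ gives a divisor $A=1-\sum_{j=1}^c h_jx^j$ of $K$. The series $h_j$ have nonnegative coefficients, and $h_c=\vb z+\cdots$. By \eqref{eq:rec} with $u=1$ we have $\sum_j h_j=\varphi(z,1)$. Hence at the given $z$ the $h_j$ converge, with $h_c>0$ and $\sum_jh_j\le z<1$.

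The coefficients of $K/A$ are polynomials in $z$ and the $h_j$, so $A$ still divides $K$ after this substitution. The $c$ zeros of $A$ lie outside the closed unit disc, so their reciprocals are $y_1,\dots,y_c$. Thus $A(x)=\prod_i(1-y_ix)$, and \eqref{eq:gf} gives the claim.
\end{proof}

\end{document}
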